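# Learning in strongly monotone games with lossy bandits and no shared clock: a lower bound for every rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers repeated strongly monotone games in which feedback is lost in bursts. Under i.i.d. losses, players can converge to the Nash equilibrium by reacting only to the feedback that arrives. We ask whether such event-driven learning keeps a polynomial rate if we only know that each player receives feedback at least once every $B$ rounds. We prove that no rule achieves this uniformly in the number of players. For every $\alpha>0$, every $B\ge T^{\alpha}$ and every event-driven rule, there is a game with condition number $\mathrm{polylog}(T)$ in which the mean square error per player at round $T$ is at least $1/\mathrm{polylog}(T)$. The rule may be randomized, discontinuous and of unbounded memory, and it may observe the player's whole utility function at each reception. With a shared round counter, or with i.i.d. losses, gradient play has error $\exp(-T^{1-\alpha-o(1)})$ in the same games.

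## 1. Introduction

Online learning lets self-interested agents adapt to one another without a model of their environment. In strongly monotone games it leads to the Nash equilibrium even when the players observe only their utility values. Bravo, Leslie and Mertikopoulos [1] proved a mean square rate $\mathcal O(T^{-1/3})$ for such *bandit feedback*, and this was later improved to $\mathcal O(T^{-1/2})$ [2].

In networked systems such as fog computing, feedback can also be lost. Zhou et al. [3] studied randomly lost gradients. Liu, Lei, Yi and Hong [4] studied *lossy bandits* with i.i.d. losses and recovered the rate of [1]. They also proved convergence for unknown loss probabilities, by letting each player set her step-size from the number of feedbacks she has received. Such local counters are standard in asynchronous stochastic approximation [5]. They suggest that players might need no common notion of time.

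Real losses, however, come in bursts, and their frequency drifts. The classical model for this is partial asynchronism, in which every agent updates at least once every $B$ rounds [6]. Wang, Yi, Zavlanos and Johansson [7] obtained rates polynomial in $B$ and $1/T$ in this model, under a diagonal dominance condition. They pointed out that gradient play can diverge without it, and left other classes of games open. The published negative results we know concern particular dynamics [7, 8, 9], non-monotone games [10], or unbounded asynchrony [11]. They leave open whether a better rule exists. For instance, players might estimate each other's speeds, or synchronize by signaling through their actions.

The contributions of this paper are as follows.

1. We prove a lower bound for *all* event-driven rules (Theorem 1). If bursts of length $T^\alpha$ are possible, the worst-case error at round $T$ is $T^{-o(1)}$.
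2. We deduce that no event-driven rule has a guarantee $\mathrm{poly}(B,1/\beta)\,T^{-r}$ with $r>0$ uniformly in the number of players, where $\beta$ is the monotonicity modulus (Corollary 1).
3. We show that the obstruction requires both non-stationary losses and the absence of a clock (Proposition 1, which is elementary).

The proof borrows several ideas: indistinguishable executions with different timings [12], weighted sums of constraints as in robust control [13], and the interpolation of monotone operators from finite data [14]. Its new part is an induction over time scales that works against an arbitrary nonlinear learner.

Section 2 formulates the problem and Section 3 describes the learning model. Sections 4 and 5 contain the main results and their proofs. Section 6 concludes.

*Notations:* $\Pi$ is the coordinatewise projection onto $[-1,1]$. For a sequence $f$, $|f|_p$ is its $\ell_p$ norm and $\nabla f_t=f_t-f_{t-1}$. Convolution is written $*$. For a pair of rounds $s<s'$, $\Delta f=f_{s'}-f_s$.

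## 2. Problem formulation

### 2.1 Repeated Concave Games

Each of $N$ players chooses $a_i\in[-1,1]$ and has a continuous utility $u_i(a)$ that is concave and differentiable in $a_i$. Let $g(a)=(\partial u_i/\partial a_i)_i$ be the pseudo-gradient. The class $\mathcal G(\beta)$ consists of the games, with any number of players, such that
$$\|g(a)-g(a')\|\le\|a-a'\|,\qquad \langle g(a)-g(a'),a-a'\rangle\le-\beta\|a-a'\|^2$$
for all $a,a'$, in the Euclidean norm. Such a game has a unique Nash equilibrium $a^*$.

### 2.2 Performance Metric

The same game is played in rounds $t=1,\dots,T$, and $a_t$ is the profile played in round $t$. We measure the mean square error per player,
$$\mathrm{Err}(T)=\tfrac1N\,\mathbb E\|a_T-a^*\|^2\le4 .$$

## 3. Online learning with lossy bandits

### 3.1 Lossy Bandits

Let $I_i^t=1$ if player $i$ receives feedback in round $t$, and $I_i^t=0$ otherwise. A loss pattern has **gap $B$** if every player receives feedback at least once in any $B$ consecutive rounds. The patterns in our lower bound are deterministic and fixed before play.

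### 3.2 Learning Process

**Definition 1.** Under an **event-driven rule**, a player's action is a measurable function of her private random seed and of the ordered list of feedbacks she received in earlier rounds. All players use the same function, with i.i.d. seeds. The function may depend on $T$, $B$ and $\beta$, but not on $N$.

Thus a player holds her action while feedback is lost. She knows how many feedbacks have arrived, but not the round number.

We allow the feedback in round $t$ to be the entire function $u_i(\cdot,a_{-i,t})$. A lower bound in this model also applies to gradient and bandit feedback, with or without independent noise. The definition covers the first-order algorithm of [7]. It also covers the algorithm of [4] for unknown loss probabilities, if the perturbation and its radius are renewed at receptions.

## 4. Main Results

### 4.1 Lower Bound

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $p$ and $T_0$ with the following property. Let $T\ge T_0$, $B\ge T^\alpha$ and $0<\beta\le(\log T)^{-p}$. For every event-driven rule, there are a game in $\mathcal G(\beta)$ and a loss pattern of gap $B$ such that*
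$$\mathrm{Err}(T)\ge(\log T)^{-p}.$$

Since $\mathrm{Err}(T)\le4$, this determines the minimax error in this regime up to logarithmic factors.

**Corollary 1 (No polynomial rate).** *There are no constants $c_1,c_2,r>0$ such that, for all $T,B,\beta$, some event-driven rule guarantees $\mathrm{Err}(T)\le c_1(B/\beta)^{c_2}T^{-r}$ for all games in $\mathcal G(\beta)$ and all patterns of gap $B$.*

**Remark 1.** The number of players in the hard game depends on the rule, and we do not estimate it. The theorem therefore concerns guarantees that are uniform in $N$, as is usual in first-order complexity. It does not exclude bounds that grow with $N$, or convergence as $T\to\infty$ for fixed $B$.

### 4.2 Comparison with a Clock and with Stationary Losses

**Proposition 1.** *Consider a game in $\mathcal G(\beta)$ with gradient feedback.*

*(i) If the players know the round number, they can guarantee $\mathrm{Err}(T)\le4(1-\beta^2)^{\lfloor(T-1)/B\rfloor}$ for every pattern of gap $B$.*

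*(ii) If the $I_i^t$ are independent with unknown constant means $p_i\ge1/B$, an event-driven rule guarantees $\mathrm{Err}(T)\le4B(1-\beta^2/B)^{T-1}$.*

Both bounds are uniform in $N$. For $B=\lceil T^\alpha\rceil$ and $\beta=(\log T)^{-p}$, both are $\exp(-T^{1-\alpha-o(1)})$.

## 5. Proof of Main Results

A monotone game constrains its players' gradients $g$ and actions $x$ through population averages of $\Delta g\,\Delta x$, one for each pair of rounds. Section 5.2 fixes one weighted sum of these products. It shows that any learner can be given a sustained gradient at a small cost in that sum. Section 5.3 mixes such runs so that all the constraints hold at once. Section 5.4 turns the mixture into a game.

### 5.1 Preliminary Analysis

**Constants.** Fix $\alpha$, let $T$ be large, and put $\tau=\lfloor T^{\alpha/3}\rfloor$. A positive number is *moderate* if it lies between $(\log T)^{-q}$ and $(\log T)^q$, where $q$ depends only on $\alpha$ and on the exponents in the hypotheses at hand. We write $X\lesssim Y$ if $X\le KY$ for a moderate $K$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

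The letters $c,K$ denote moderate constants, independent of any parameter still to be chosen. The letter $C$ denotes an absolute constant. Our two inductions have $\mathcal O(1/\alpha)$ steps, so constants stay moderate.

**Responders.** A *responder* is any map $A$ from finite real sequences to $\mathbb R$. It will represent a player's mean action as a function of the gradients she has received. A *run* consists of inputs $g_t$ and a set $\mathcal S$ of received rounds. Its outputs are
$$x_t=A\big((g_s)_{s\in\mathcal S,\,s<t}\big).$$
A run can be slowed down by repeating rounds, a received round being received only in its last copy. The result is again a run of $A$.

**Kernels.** A *signal* is a real sequence vanishing for $t\le0$. A *kernel* $\nu\ne0$ consists of weights $\nu_1\ge\nu_2\ge\dots\ge0$, finitely many of them nonzero, and a further weight $\nu_\infty\ge0$. For finitely supported signals put
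$$\mathcal E(f,f')=\sum_{u<\infty}\nu_u\sum_t(f_{t+u}-f_t)(f'_{t+u}-f'_t)+2\nu_\infty\sum_tf_tf'_t .$$
Write $\mathcal E(f)=\mathcal E(f,f)$ and $\Omega(w)=\sum_{u\le\infty}\nu_u\min(u,w)^2$.

We use the Wiener–Hopf factorization of a symmetric, possibly killed, random walk [15, Ch. XVIII.3]. It provides weights $m_k\ge0$ for $1\le k\le\infty$, proportional to the ladder height distribution, such that
$$\sum_{u<\infty}\nu_u|1-z^u|^2+2\nu_\infty=\Big|m_\infty+\sum_{k<\infty}m_k(1-z^k)\Big|^2\qquad(|z|=1).$$
Here $m_k=0$ for finite $k$ beyond the support of $\nu$, and $m_\infty^2=2\nu_\infty$.

Define $\hat f_t=\sum_km_k(f_t-f_{t-k})$, with $f_{-\infty}=0$. By Parseval's identity, $\mathcal E(f,f')=\sum_t\hat f_t\hat f'_t$. If $\nu_\infty=0$, this also holds for eventually constant signals. Put
$$\langle f,f'\rangle_W=\sum_{t\le W}\hat f_t\hat f'_t,\qquad\|f\|_W^2=\langle f,f\rangle_W,\qquad G_t(f)=\sum_{s\le t}\hat f_s .$$
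We omit $W$ when it is the length of the run under discussion.

Let $\bar m_j=\sum_{j<k\le\infty}m_k$ and $\Phi(w)=\sum_{0\le j<w}\bar m_j=\sum_km_k\min(k,w)$. Then $\Phi$ is concave and $G(f)=\bar m*f$. Solving recursively gives $f=h*\hat f$, where $h\ge0$ and $(\bar m*h)_t=1$ for $t\ge0$. Summing this identity over $w$, respectively $2w$, consecutive indices gives
$$\sum_{0\le j<w}h_j\ge\frac w{\Phi(w)},\qquad \sum_{0\le j<w}h_j\le\frac{2w}{\Phi(w)}.\tag{1}$$
Evaluating $\mathcal E$ on a unit impulse and a shift of $h$ gives
$$m_u=\sum_{j\ge0}h_j\nu_{u+j}\qquad(u<\infty).\tag{2}$$
In particular, $m_1\ge m_2\ge\cdots$.

Finally, let $V_f(k)=\sum_t(f_t-f_{t-k})^2$. Averaging $V_f(k)\le2V_f(j)+2V_f(|k-j|)$ over $j\le u$ gives
$$V_f(k)\le\frac6u\sum_{j\le u}V_f(j)\qquad(k\le u).\tag{3}$$
This remains true if all sums are restricted to rounds up to a fixed time.

**Lemma 1.**

*(a) $\Phi(W)\,|f1_{[1,W]}|_2\le2W\|f\|_W$. Also $\Phi(W)\,|\sum_{s\le t}f_s|\le2W\max_{s\le W}|G_s(f)|$ for $t\le W$.*

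*(b) If $|\nabla f|_2\le Y$ and $|f|_2\le wY$, then $\mathcal E(f)\le4\Phi(w)^2Y^2$.*

*(c) $\Phi(w)^2/C\le\Omega(w)\le C\Phi(w)^2$.*

*(d) $\Omega(w)V_f(k)\le Cw^2\mathcal E(f)$ for $k\le w$.*

**Proof.** Part (a) follows from (1), $f=h*\hat f$ and $\sum_{s\le t}f_s=(h*G(f))_t$. Part (b) follows from $|f-f_{\cdot-k}|_2\le2\min(k,w)Y$.

For (c), let $f$ be the tent of height $w$ and slopes $\pm1$. By definition, $\mathcal E(f)$ is within absolute constant factors of $w\Omega(w)$. It is at most $Cw\Phi(w)^2$ by (b), and at least $\sum_{t\le w}\Phi(t)^2\ge w\Phi(w)^2/3$.

Inequality (d) is linear in $\nu$ and is clear for a mass at infinity. So it suffices to treat $\nu=1_{[1,u]}$. This case follows from (3), after splitting $k$ into $\lceil k/u\rceil$ lags of size at most $u$. ∎

**Lemma 2 (Truncation).** *For each $\Lambda\ge2$ there is $h^\Lambda\ge0$, equal to $h$ on $[0,\Lambda]$ and zero from $2\Lambda$ on, with the following property. Let $v$ be finitely supported, with at most $n$ nonzero entries in any $\Lambda$ consecutive rounds. Then $\xi=h^\Lambda*v$ satisfies $|\hat\xi-v|_2\le\eta|v|_2$, where*
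$$\eta=\min\Big\{1-\frac{m_\infty\Lambda}{\Phi(\Lambda)},\ C\sqrt{\frac{n\log\Lambda}{\Lambda}}\Big\}.$$

**Proof.** Let $h^\Lambda$ be the average of $h1_{[0,L)}$ over $L\in(\Lambda,2\Lambda]$. The transform of $h1_{[0,L)}$ is $\delta_0-\varepsilon^L$, where
$$\varepsilon^L_t=1_{t\ge L}\sum_{j<L}h_jm_{t-j}.$$
This sequence is nonincreasing for $t\ge L$ and has sum $1-m_\infty\sum_{j<L}h_j\le1$. Hence $\varepsilon_t^L\le1/(t-L+1)$ for $t\ge L$.

The average $\varepsilon$ of the $\varepsilon^L$ is therefore at most $(1+\log\Lambda)/\Lambda$, and it is nonincreasing beyond $2\Lambda$. We have $\hat\xi-v=-\varepsilon*v$. The first bound follows from Young's inequality and (1). The second follows from Cauchy–Schwarz, because $\sum_{s:v_s\ne0}\varepsilon_{t-s}\le Cn\log\Lambda/\Lambda$ for every $t$. ∎

For $\Lambda\ge W$, the choice $v=\hat f1_{[1,W]}$ extends any signal $f$ on $[1,W]$ to a signal $\tilde f$ supported in $[1,W+2\Lambda]$, with $\mathcal E(\tilde f)\le4\|f\|_W^2$.

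### 5.2 Driving a Single Learner

We say that **$P(\nu,W)$ holds** if there is a moderate $\sigma\le1$ such that, for every $b>0$, every responder with $A(\emptyset)=0$ has a run of length $W$ and gap $\lesssim\tau$ with
$$\langle g,x\rangle+\sigma\|g\|^2+\sigma b^2W\le b\,|G_W(g)|.\tag{4}$$
Responders can be rescaled. So one value of $b$ suffices, and $\nu$ may be multiplied by any positive constant.

Continuing a run with $\hat g=0$ shows that $P(\nu,W)$ implies $P(\nu,W')$ for $W\le W'\lesssim W$. In Lemmas 5–7 we may therefore assume that the new length exceeds the old one by any moderate factor we need.

**Lemma 3.** *$P(\nu,W)$ holds if every responder with $A(\emptyset)=0$ has a run of length at most $W$ and gap $\lesssim\tau$ with*
$$\langle g,x\rangle+c\,(\|g\|^2+\|x\|^2+W)\le K\max_t|G_t(g)|.\tag{5}$$

**Proof.** Assume $c\le1$ and put $E=\|g\|^2+\|x\|^2+W$. If $K\max|G_t|\le cE/2$, keep the run. Otherwise stop it when $|G_t|$ is largest; the stopped run has $\langle g,x\rangle\le E/2$. In both cases, after padding with $\hat g=0$,
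$$\langle g,x\rangle+\tfrac c2(\|g\|^2+W)\le(2K/c)\,|G_W(g)|.$$
This gives (4) with $b=2K/c$. ∎

We will apply $P$ in the middle of a run as follows. Fix a history and constants $r,\kappa$. Let $\tilde A(\zeta_1,\dots,\zeta_j)$ be the output after further received inputs $\zeta_i+\kappa(r-x)$, where $x$ is the current output. The *difference responder* is $(\tilde A(\zeta)-\tilde A(-\zeta))/2$. It vanishes on the empty sequence.

The next lemma shows that a learner who moves can be exploited, because she does not know how long her movement took. It concerns runs with
$$g=\kappa(r-x)+\xi,$$
where $r$ is a reference signal. These runs are organized as follows.

- Time is cut into blocks of $4\Lambda$ rounds. A block opens with a *probe* of $n$ steps, during which $\xi=0$.
- Only the last round of each step is received. There $r$ takes a prescribed value, and in between it is interpolated linearly.
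- The outputs $q_1,\dots,q_n$ in these steps do not depend on the step durations. Put $D=\min_q\sum_j|q_j-q|$.
- Knowing $D$, we may decide to *test* the block. A test chooses step durations in $\{1,3\}$ with total $2n$. It also chooses $\xi$ in the block, and the receptions in a fixed window $J$ of $n$ rounds. This window lies after the probe, within the first $w/2+1$ rounds of the block. After the probe, $r$ must be fixed in advance and constant on $J$.
- In an untested block $\xi=0$. A final untested probe may have any length. All other rounds are received.

Call $w$ *good* if $w^3\nu_w\gtrsim\Omega(w)$.

**Lemma 4.** *Let $w\ge\tau$ be good, and let $P(\nu,\cdot)$ hold for all lengths up to $w$. There are a multiple $n\asymp w$ of $4$ and a moderate $c$ with the following property. For each sufficiently small moderate $\kappa$ there is $\Lambda\asymp w$ such that, for any given signal $y$, the tests can be performed so that $e=x-y$ satisfies*
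$$\langle g,e\rangle+\frac\kappa4(\|g\|^2+\|e\|^2)\le2\kappa\|r-y\|^2-c\,\frac{\Omega(w)}{w^3}\sum_{\text{tested blocks}}D^2.\tag{6}$$

**Proof.** For $u\in[w/4,w/2]$, (1), (2) and goodness give $m_u\gtrsim\Phi(w)/w^2$. Monotonicity of $m$ gives $m_u\le C\Phi(w)/w^2$. So this range contains an interval of $3n$ lags, with $n\asymp w$, on which
$$\underline m\le m_u\le(1+\sigma/2)\,\underline m,\qquad\underline m\asymp\Phi(w)/w^2 .$$
Here $\sigma$ is the constant in (4). Place $J$ so that all lags between the probe and $J$ lie in this interval.

Consider two timings of the probe. In the first, the $n/2$ steps with the largest $q_j$ last three rounds and the others last one. In the second, the durations are exchanged. Both produce the same received history. The difference $\pi$ of their outputs is supported in the probe, with $\sum\pi=2D$ and $|\pi|_1\le4D$. With $b=\underline mD$, it follows that
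$$|\hat\pi_t/2+b|\le\sigma b\qquad(t\in J).$$

Apply (4), with this $b$ and length $n$, to the difference responder at the start of $J$. We obtain inputs $\zeta$ and outputs $z$. Pair $+\zeta$ with one timing and $-\zeta$ with the other. The average of $\sum_J(\pm\hat\zeta)\hat e$ over these two runs is
$$\langle\zeta,z\rangle_n+\tfrac12\sum_J\hat\zeta\hat\pi\qquad\text{or}\qquad\langle\zeta,z\rangle_n-\tfrac12\sum_J\hat\zeta\hat\pi,$$
depending on the pairing. The smaller value is at most $\langle\zeta,z\rangle_n-b|G_n(\zeta)|+\sigma b\sqrt n\|\zeta\|_n$. By (4), some choice of timing and sign gives
$$\sum_Jv_t\hat e_t\le-\frac\sigma2\Big(\sum_Jv_t^2+b^2n\Big),\qquad v=\pm\hat\zeta\ \text{ on }J.\tag{7}$$

Make this choice in every tested block, put $v=0$ elsewhere, and let $\xi=h^\Lambda*v$. For $\Lambda\ge w$, this signal equals $\pm\zeta$ on $J$ and vanishes before the next block. Choose $\Lambda\asymp w$ so that $\eta^2\le\kappa\sigma/4$ in Lemma 2. Then
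$$\langle g,e\rangle\le-\kappa\|e\|^2+\kappa\|r-y\|\|e\|+\sum_tv_t\hat e_t+\eta|v|_2\|e\|,$$
$$\|g\|^2\le3\kappa^2(\|e\|^2+\|r-y\|^2)+12|v|_2^2 .$$
For $\kappa\le\sigma/12$, (7) and Young's inequality give (6), since $\underline m^2n\asymp\Omega(w)/w^3$. ∎

The next three lemmas extend $P$ to longer runs, in three different regimes of the kernel.

**Lemma 5.** *Let $\tau\le W\le W'\le T$, and let $P(\nu,\cdot)$ hold up to $W$. If $\Omega(W')\lesssim\Omega(W)$, then $P(\nu,W')$ holds.*

**Proof.** Let $W_0=W\lceil2\sqrt{\Omega(W')/\Omega(W)}\rceil\asymp W$. Then $P$ holds up to $W_0$, and we may assume $W'\ge W_0$. Lags above $W_0$ contribute at most $(W/W_0)^2\Omega(W')\le\Omega(W)/4$ to $\Omega(W)$. Hence $\sum_{u\le W_0}u^2\nu_u\ge\frac34\Omega(W)$, and some $w\le W_0$ has $w^3\nu_w\gtrsim\Omega(W')$. This $w$ is good, and $\Omega(w)\asymp\Omega(W')$.

Normalize $\Phi(W')=1$, and put $y_t=t$ for $t\ge0$ and $e=x-y$. The transform $\hat y_t=\Phi(t)$ is nondecreasing and at most $1$ on $[1,W']$. So $\|y\|^2\le W'$ and $|\langle g,y\rangle|\le2\max|G_t(g)|$. By Lemma 3, it suffices to find a run with
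$$\langle g,e\rangle+c\,(\|g\|^2+\|e\|^2+W')\le0.\tag{8}$$

Lemma 1(d), applied to the extension $\tilde e$, gives for disjoint intervals $I$ of length $\ell$
$$\sum_I\min_q\sum_{t\in I}(e_t-q)^2\le C\ell^2\|e\|^2/\Omega(\ell).\tag{9}$$

If $w<\tau$, take $g=-e$ and receive only every $\tau$-th round. The output is constant on intervals of length $\tau$, while $y$ has slope one. So (9) gives $\|e\|^2\gtrsim W'$, and (8) follows.

If $w\ge\tau$, use Lemma 4. Prescribe the probe values given by $r=y$ with steps of two rounds, and test a block exactly when $D\ge n^2/4$.

In an untested block, keep $r=y$ and steps of two rounds. On its probe, $\min_q\sum|e_t-q|\ge n^2-2D\ge n^2/2$. By (9), each such block contributes $\gtrsim w$ to $\|e\|^2$.

In a tested block, freeze $r$ on $J$ and then let it catch up with $y$ at slope two. The signal $r-y$ is supported in the first $w$ rounds of the block and has increments at most one. By Lemma 1(b), $\|r-y\|^2$ is at most $Cw$ per tested block. The negative term in (6) has size $\gtrsim w$ per tested block, with a constant independent of $\kappa$.

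Choose $\kappa$ small. There are $\asymp W'/w$ blocks, so (6) gives (8). ∎

**Lemma 6.** *Let $w\ge\tau$ be good, and let $P(\nu,\cdot)$ hold up to $w$. Then $P(\nu,W')$ holds for $w\le W'\le\min(\tau w,T)$.*

**Proof.** Normalize $\Phi(W')=W'$, so that $\Omega(w)\ge w^2/C$. Use Lemma 4 with $y=0$, probe values $1-|2j/n-1|$, and $r=0$ outside the probes. Test a block when $D\ge n/8$.

By Lemma 1(b), the tested probes contribute at most $C\Omega(w)/n$ each to $\|r\|^2$. For small $\kappa$, each tested block therefore lowers the right side of (6) by $\gtrsim\Omega(w)/w\gtrsim w$. If all blocks in the first $W'/2$ rounds are tested, (5) follows.

Otherwise consider the first probe with $D<n/8$. Let each of its steps last $\lfloor W'/(2n)\rfloor\lesssim\tau$ rounds, and end the run there. This probe contributes at most $CW'$ to $\|r\|^2$. Hence the left side of (5) is $\lesssim W'$ for small $c$.

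The middle half of the probe values exceeds the rest by $n/4$ in sum. The corresponding difference for the $q_j$ is at most $D<n/8$. Since $g=\kappa(r-x)$ in this probe, some partial sum of $g$ has size $\gtrsim W'$. By Lemma 1(a), $\max|G_t(g)|\gtrsim W'$, and (5) holds. ∎

The slow probe contains no test. This is why the gap is not multiplied by $\tau$ when the length is.

For the third regime, fix $w$. Let $\nu^\circ$ be $\nu$ with all weight beyond $w$ moved to $\infty$. Define the kernel
$$\nu'_u=\nu^\circ_u+\nu^\circ_{2u-1}+2\nu^\circ_{2u}+\nu^\circ_{2u+1},\qquad\nu'_\infty=3\nu^\circ_\infty .$$
Its form $\mathcal E'$ is the sum of $\mathcal E^\circ$ on the given signals and $\mathcal E^\circ$ on the same signals with every round doubled. On $[1,w]$ we have $\Omega\le\Omega'\le3\Omega$.

**Lemma 7.** *Suppose that $P(\nu,w)$ and $P(\nu',w)$ hold, and that $\Omega(w)\le3w^2\nu_\infty^\circ$. There is a moderate $\epsilon$ such that, for $w\le W'\le T$, the condition $\sum_{w<u<W'}\nu_u\le\epsilon\nu^\circ_\infty$ implies $P(\nu,W')$.*

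**Proof.** Normalize $\nu^\circ_\infty=1$. For signals supported in $[1,W']$,
$$|\mathcal E(f,f')-\mathcal E^\circ(f,f')|\le2\epsilon|f|_2|f'|_2\le\epsilon\,\mathcal E^\circ(f)^{1/2}\mathcal E^\circ(f')^{1/2}.\tag{10}$$

We first build a run with $g=\xi-\kappa x$ and $M$ blocks of $5\Lambda$ rounds, where $\Lambda\ge w$. In this construction, transforms refer to $\nu'$. In rounds $\Lambda+1,\dots,\Lambda+w$ of each block, apply $P(\nu',w)$ with $b=1$ to the difference responder. Put $v=\pm\hat\zeta$ there, with the sign that minimizes $\sum v\hat x$ on this window. Let $\xi=h^\Lambda*v$, and receive all other rounds. If $\Gamma_i$ is the sum of $v$ over block $i$, then
$$\sum_tv_t\hat x_t\le\sum_i|\Gamma_i|-\sigma|v|_2^2-\sigma wM.\tag{11}$$
We have $\Phi'(w)\le Cw$, $m'_\infty=\sqrt6$ and $\Phi'(\Lambda)\le\Phi'(w)+\Lambda m'_\infty$. So the first bound of Lemma 2 gives $\eta\le Cw/\Lambda$.

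Now form two runs. Run $+$ doubles every round of the blocks with $\Gamma_i>0$. Run $-$ doubles every round of the other blocks. Since $\xi$ vanishes within $w$ rounds of the block boundaries,
$$\sum_\pm\mathcal E^\circ(\xi^\pm,x^\pm)=\mathcal E'(\xi,x),\qquad\sum_\pm\mathcal E^\circ(\xi^\pm)=\mathcal E'(\xi)\le4|v|_2^2 ,\tag{12}$$
however the outputs are extended.

Put $X^2=\sum_\pm\|x^\pm\|^2$, with norms referring to $\nu$. Choose $M$ with $\Lambda M\asymp W'$ and $W'/(\Lambda M)$ so large that the extensions $\tilde x^\pm$ with truncation length $\lfloor W'/3\rfloor$ have relative error at most $\epsilon$ in Lemma 2. These extensions are supported in $[1,W']$.

Extend $x$ by the same tail as $\tilde x^+$. A lag $u$ in $x$ corresponds to a lag between $u$ and $2u$ in $\tilde x^+$. Splitting the latter into two halves gives $\mathcal E^\circ(x)\le8\mathcal E^\circ(\tilde x^+)$. As $\nu'\le5\nu^\circ$, we get $\mathcal E'(x)\le CX^2$. Combining (10)–(12) with Lemma 2 yields
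$$\sum_\pm\langle g^\pm,x^\pm\rangle\le\sum_i|\Gamma_i|-\sigma|v|_2^2-\sigma wM-\kappa X^2+C\Big(\epsilon+\frac w\Lambda\Big)|v|_2X.\tag{13}$$

The sum of $\xi$ over block $i$ is $\Gamma_i|h^\Lambda|_1$, and $|h^\Lambda|_1\ge1/C$ by (1). Hence $\sum_i|\Gamma_i|\le C(\sum\xi^+-\sum\xi^-)$. Also $\Phi(t)\ge t/C$ for $t\le W'$. Lemma 1(a) therefore gives
$$\sum_i|\Gamma_i|\le C\sum_\pm\max_t|G_t(g^\pm)|+C\kappa\sqrt{\Lambda M}\,X .$$
The last term is at most $\kappa X^2/4+C_0\kappa\Lambda M$, with $C_0$ absolute.

Take $\kappa=\sigma w/(2C_0\Lambda)$ and $\epsilon=w/\Lambda$, and choose $\Lambda/w$ to be a large constant multiple of $\sigma^{-2}$. The last term of (13) is then at most $\kappa X^2/4+\sigma|v|_2^2/2$. Since $\sum_\pm\|g^\pm\|^2\le C(|v|_2^2+X^2)$, inequality (5) holds when summed over the two runs. So it holds for one of them. ∎

**Proposition 2.** *$P(\nu,W)$ holds for all kernels and all $W\le T$, with constants independent of $\nu$ and $W$.*

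**Proof.** For $W\le\tau$, receive only the last round and take $\hat g=1$. Then $x=0$, and (4) holds with $b=1$ and $\sigma=1/2$.

Suppose that $P$ holds for all kernels up to some $W\ge\tau$. Let $W<W'\le\min(\tau W,T)$. Assume first that
$$u^3\nu_u\le\gamma\,\Omega(u)\qquad(W<u<W'),\tag{14}$$
for a moderate $\gamma$ to be chosen. If $\Omega(W')\le8\Omega(W)$, Lemma 5 applies.

Otherwise some $w\in(W,W')$ has $2\Omega(W)\le\Omega(w)\le8\Omega(W)$, because $\Omega(w+1)\le4\Omega(w)$. Lemma 5 gives $P(\nu,w)$ and $P(\nu',w)$, with constants independent of $\gamma$. Since $\Omega(u)/u^2$ is nonincreasing, (14) implies
$$\Omega(w)\le\Omega(W)+\gamma\log T\,\Omega(w)+w^2\nu^\circ_\infty,\qquad\sum_{w<u<W'}\nu_u\le\gamma\log T\,\frac{\Omega(w)}{w^2}.$$
For small $\gamma$, Lemma 7 applies.

If (14) fails, let $w$ be the first index at which it fails. Then $w$ is good, $P$ holds up to $w$ by the case just treated, and Lemma 6 applies. After $\mathcal O(1/\alpha)$ such steps we reach $T$. ∎

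### 5.3 From a Single Learner to a Population

Fix a responder with values in $[-1,1]$. All constants below are independent of it. An *ensemble* is a random run with finitely many outcomes, so $x_s$ and $g_s$ lie in a finite-dimensional space $L^2$. For $0<\mu\le1/2$, put
$$\phi_\mu(s,s')=\mathbb E\big[\Delta g\Delta x+\mu(\Delta g)^2+\mu(\Delta x)^2\big],\qquad\rho_s=\mathbb E\,|x_s-\Pi(x_s+g_s)|.$$
The residual $\rho_s$ vanishes at an equilibrium.

**Lemma 8.** *For $\tau\le H\le T$ there are a moderate $\mu$, a length $W\asymp H$ with $W\le H/100$, and an ensemble on $[1,H]$ of gap $\lesssim\tau$ such that:*

*(i) $\phi_\mu(s,s')\le K\big((s'-s)/H\big)^2$ for all $s<s'$, and $\phi_\mu(s,s')\le0$ if $s'\le0.9H$.*

*(ii) On the last $W$ rounds, either $\rho_s\ge c$ for all $s$, or $\phi_\mu(s,s')\le-c\big((s'-s)/H\big)^2$ for all pairs.*

**Proof.** *Step 1: one kernel.* Begin with a waiting phase of $\lfloor0.9H\rfloor$ receptions under $g=-\kappa x$. Number the later rounds $t=1,2,\dots$, and consider two continuations $g^\pm=\pm\xi-\kappa x^\pm$. Put $z=(x^+-x^-)/2$. During the waiting phase, $\xi=z=0$.

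Let $\nu$ be supported on $[1,W]$, normalized so that $\Phi(W)=W$. Apply Proposition 2 to the difference responder, and put $v=\hat\zeta$ and $\xi=h^\Lambda*v$ with $\Lambda\ge2W$. Receive all rounds after $W$. Both $\xi$ and $\hat\xi$ are supported in $[1,3\Lambda]$, and
$$\mathcal E(\xi,z)\le b|G_W(\xi)|-\sigma b^2W-\sigma|v|_2^2+\eta|v|_2\|z\|_{3\Lambda}.$$

The quantity $G_t(\xi)=(\bar m*\xi)_t$ is constant for $W\le t\le2W$. Averaging over $W<t\le2W$ gives $|G_W(\xi)|\le\sum_{t\le2W}|\xi_t|$.

The point $x^\pm+g^\pm=(1-\kappa)x^\pm\pm\xi$ lies within $\xi^2/\kappa$ of $[-1,1]$. Moreover $\xi=(g^+-g^-)/2+\kappa z$. Let $R\le2$ be the average residual of the two runs on $[1,2W]$. Then
$$\sum_{t\le2W}|\xi_t|\le2WR+\sum_{t\le2W}\Big(\frac{\xi_t^2}\kappa+\kappa|z_t|\Big)\le2WR+\frac{16}\kappa|v|_2^2+4\kappa\sqrt{2W}\,\|z\|_{3\Lambda},$$
by Lemma 1(a). Take $\kappa=\sigma/512$, $b=\kappa\sigma/64$, and $\Lambda\asymp W$ such that $\eta^2\le\kappa\sigma/32$ for every kernel. We obtain
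$$\mathcal E(\xi,z)+\frac\sigma8\mathcal E(\xi)-\frac\kappa{16}\|z\|_{3\Lambda}^2\le2bWR-\frac\sigma2b^2W .$$

Let $Q$ be the part of $\mathcal E(z)$ coming from pairs of rounds up to $6\Lambda$. Freezing $z$ at a time $t_0\in(3\Lambda,6\Lambda]$ gives
$$\|z\|^2_{3\Lambda}\le Q+\sum_k\sum_{u>k}\nu_u\,(z_{t_0}-z_{t_0-k})^2 .$$
Since $\sum_{u>k}\nu_u\le W\nu_k$, averaging over $t_0$ gives $\|z\|_{3\Lambda}^2\le2Q$.

Define $\psi=\Delta\xi\Delta z+\frac\sigma8(\Delta\xi)^2-\frac\kappa8(\Delta z)^2$. Let $\Psi(u)$ be the sum of $\psi$ over the pairs at lag $u$ up to round $6\Lambda$. By Lemma 1(c),
$$\sum_u\nu_u\Psi(u)<\frac{KR-c}W\sum_u\nu_uu^2.\tag{15}$$

*Step 2: all kernels at once.* Inequality (15) is linear in $\nu$. For every nonzero nonnegative combination of the kernels $1_{[1,U]}$, $U\le W$, some pair of runs satisfies it. By the separating hyperplane theorem in $\mathbb R^W$, one finite mixture of pairs satisfies it in expectation for all these kernels. From now on, $\Psi$ and $R$ denote expectations under this mixture.

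Taking $U=W$ and using $|z|\le1$ gives $\mathbb E\,\mathcal E(\xi)\lesssim W^2$ for that kernel. By Lemma 1(a) and (c), $\mathbb E|\xi|_2^2\lesssim W$.

*Step 3: random start and speed.* Choose independently:

- a pair of runs from the mixture, and a uniform sign;
- a real start $S\in[0.9H,H]$ with density proportional to $e^{S/H_1}$, where $H_1=H/(100\log T)$;
- a speed $\lambda\in[\lambda_0,1]$ with density proportional to $\lambda$.

Spread the waiting phase evenly over the rounds up to $S$. In round $s>S$, play round $\lceil\lambda(s-S)\rceil$ of the chosen run. For moderate $\lambda_0$ the gap is $\lesssim\tau$.

Let $\mu=\kappa/8$. After averaging over the sign, the integrand of $\phi_\mu$ is at most
$$\psi-\tfrac\kappa2\big((\Delta\xi)^2+(\Delta z)^2\big)\le K(\Delta\xi)^2.\tag{16}$$
In round $s$ we have $\mathbb E\xi^2\lesssim e^{(s-H)/H_1}$, and $\xi=0$ if $s\le0.9H$. This proves (i) when $s'-s>W$ or $s'\le0.97H$.

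Now let $u=s'-s\le W$ and $s\ge0.96H$. Change variables to $t=\lambda(s-S)$. Only $t\in[-\lambda u,6\Lambda]$ matters, and pairs that end after round $6\Lambda$ contribute nonpositively to (16). Given a moderate $\epsilon$, choose $W/H$ so small that the density of $(\lambda,t)$ on this range is $p_s(1\pm\epsilon)$, where $p_s\asymp e^{(s-H)/H_1}/H$.

Let $V(k)$ be the expected sum of $(\Delta\xi)^2+(\Delta z)^2$ over the pairs defining $\Psi(k)$. Interpolate $\Psi$ and $V$ linearly. Then $|\Psi|\le V$, and
$$\phi_\mu(s,s')\le p_s\int_{\lambda_0}^1\big[\Psi-(\tfrac\kappa2-\epsilon)V\big](\lambda u)\,d\lambda .$$
By (3), $\max_{[0,u]}V\le12\int_0^1V(\lambda u)\,d\lambda$. Take $\epsilon=\lambda_0=\kappa/100$. Using (15) for $U=u$ and $U=u-1$, we get
$$\phi_\mu(s,s')\le p_s\int_0^1\Psi(\lambda u)\,d\lambda\le p_s\,\frac{KR-c}W\cdot\frac{2u^2+1}6 .$$
This completes (i).

If $KR\le c/2$, the same bound gives the second alternative in (ii). Otherwise $R\gtrsim1$. In each of the last $W$ rounds, every $t\in[1,2W]$ is played with probability $\gtrsim1/H$, so $\rho_s\gtrsim1$. ∎

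We next use Kirszbraun's theorem [16]: a 1-Lipschitz map from a subset of a Euclidean space to another Euclidean space has a 1-Lipschitz extension to the whole space. For real numbers $y_s$, the inequality $\phi_\mu\le(\Delta y)^2$ is equivalent to
$$\|\Delta(x+2\mu g)\|_{L^2}^2\le(1-4\mu^2)\|\Delta x\|_{L^2}^2+4\mu(\Delta y)^2 .$$
If it holds for all pairs, then $g_s=F(x_s,y_s)$ for a map $F$ that satisfies the same inequality everywhere. The ensemble can then be continued with this $F$.

When $y=0$, we call the ensemble, together with $F$, a **$\mu$-play**. Then $F$ is $1/\mu$-Lipschitz and $-F$ is $\mu$-strongly monotone. So there is a unique $x^*$ with $x^*=\Pi(x^*+F(x^*))$. Put $d_s=\|x_s-x^*\|_{L^2}$. Then
$$\rho_s\le(2+1/\mu)d_s,\qquad\|\Delta x\|_{L^2}\le d_s+d_{s'}.\tag{17}$$
A mixture of $\mu$-plays is a $\mu$-play for the product map, and its $d_s^2$ is the weighted average of theirs.

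An ensemble is *delayed by $S$* by doubling its first $S$ rounds. A random delay turns a decay into a steady slope, as follows.

**Lemma 9.** *Let $f_j\in[0,1]$, with $f_j=1$ for $j\le0$ and $\sum_{j=1}^{2L}f_j\le L/8$. Let $S\in\{1,\dots,L\}$ take the value $i$ with probability proportional to $i$. Put $\bar f_j=\mathbb Ef_{j-S}$ and $\gamma=1/(4L+4)$. Then $\bar f_j-\bar f_{j+1}$ is at least $0$ for $j\le L$, at least $3\gamma$ for $L/2\le j\le L$, and at least $-\gamma$ for $L<j\le2L$.*

**Proof.** All three bounds follow from
$$\bar f_j-\bar f_{j+1}=\frac2{L(L+1)}\sum_{i=j-L+1}^j(f_{j-L}-f_i).\qquad∎$$

**Lemma 10.** *For $\tau\le H\le T$ there are $H'\in[0.95H,1.05H]$, a length $\ell\asymp H$ with $\ell\le H/100$, and an ensemble on $[1,H'+\ell]$ of gap $\lesssim\tau$ such that, for a moderate $\mu$:*

*(a) property (i) of Lemma 8 holds;*

*(b) $\phi_\mu\le0$ for all pairs in $[H'-\ell,H'+\ell]$;*

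*(c) on $(H',H'+\ell]$, the average of $\rho_s$ or the average of $\|\Delta x\|_{L^2}$ over pairs is $\gtrsim1$.*

**Proof.** Take the ensemble of Lemma 8. In the second alternative, place $[H'-\ell,H'+\ell]$ inside the last $W$ rounds. Property (c) follows from $\phi_\mu\ge-\|\Delta x\|_{L^2}^2/(4\mu)$.

In the first alternative, put $y_s=\sqrt K\min(s,H)/H$, and continue the ensemble beyond $H$ without losses, using $F$. Property (i) persists, and $\phi_\mu\le0$ for pairs in $[H,\infty)$. Let $L<W$ be a multiple of 16 with $L\asymp H$. Put $f_j=\min(1,\rho_{H+j}/c)$ for $j>-W$, and $f_j=1$ otherwise.

If $\sum_{j=1}^{2L}f_j>L/8$, cut $(0,2L]$ into 32 windows of length $\ell=L/16$. Some window other than the first has average at least $1/31$. This window gives (b) and (c).

Otherwise delay the ensemble by the random $S$ of Lemma 9, which preserves (i). Residuals satisfy $|\Delta\rho|\le2\|\Delta x\|_{L^2}+\|\Delta g\|_{L^2}$. By Jensen's inequality, pairs at lag $u$ in $[H+L/2,H+L]$ therefore satisfy
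$$\phi_{\mu/2}\le K(u/H)^2-c'(u/L)^2,$$
where $c'$ is moderate and independent of $L$. For small $L/H$, the second alternative holds on this window, and we conclude as before. ∎

**Proposition 3.** *There are moderate $\mu$ and $c$ such that every responder with values in $[-1,1]$ has a $\mu$-play of gap $\lesssim\tau^2$ with $d_s\ge c$ for all $s\le T$.*

**Proof.** Call $t$ *reachable* if the statement holds with $t$ in place of $T$. Time $\tau$ is reachable: use one run with no earlier reception and $F(x)=x^*-x$, where $x^*\in[-1,1]$ and $|x^*-A(\emptyset)|=1$. If $t\ge T/2$ is reachable, doubling every round reaches $T$. It remains to show that if $t\in[\tau,T/2]$ is reachable, then so is $\tau t$.

*Step 1: a late window with a small gap.* We construct a play of gap $\lesssim\tau^2$ and a window $(t_1,t_1+\ell_1]$, with $t_1\le1.6t$, $\ell_1\le1.2t$ and $\ell_1\asymp t$. The average of $d_s$ on the window will be $\gtrsim1$, and the gap after $t_1$ will be $\lesssim\tau$.

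Apply Lemma 10 with $H=\lceil3t/2\rceil$, and put $L=H'-t\in[0.4t,0.6t]$. Continue the play that reaches $t$ without losses. Put $f_j=\min(1,d_{t+j}/c)$ for $j>0$, and $f_j=1$ otherwise. If $\sum_{j=1}^{2L}f_j>L/8$, the window $(t,t+2L]$ works.

Otherwise delay this play as in Lemma 9. The delayed mixture has no losses after $H'$. Since $|\Delta d|\le\|\Delta x\|_{L^2}$ in each copy, it satisfies
$$\phi_{\mu/2}(s,s')\le-\tfrac12\mu c^2(\bar f_{s-t}-\bar f_{s'-t})^2 .$$

The ensemble of Lemma 10 can have $\phi>0$ only if $1.35t<s'\le H'+\ell$ and $s<H'-\ell$. For such a pair, consider the overlap of $[s,s']$ with $[t+L/2,H']$. It is at least an absolute constant times $s'-s$, and at least the overlap with $[H',H'+\ell]$. By Lemma 9,
$$\bar f_{s-t}-\bar f_{s'-t}\gtrsim(s'-s)/t .$$

Mix the two ensembles, giving that of Lemma 10 a sufficiently small moderate weight. The mixture has $\phi_{\mu'}\le0$ for all pairs, with a moderate $\mu'$. By Kirszbraun's theorem it is a play. By Lemma 10(c) and (17), the window $(H',H'+\ell]$ works.

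*Step 2: slowing down the window.* Continue this play without losses beyond the window. Form copies in which round $s>t_1$ shows round $t_1+\lceil\lambda(s-t_1)\rceil$, with $\log\lambda$ uniform on $[\log\lambda_1,0]$. Up to round $\tau t$ there are finitely many distinct copies.

Since $d_s\le2$, there is a moderate $c'$ such that the offsets $j\in[c'\ell_1,\ell_1]$ carry at least half the sum of $d$ over the window. Take $\lambda_1=c'\ell_1/(2\tau t)$. For $3t\le s\le\tau t$, each such offset is shown with probability $\gtrsim1/\ell_1$. Hence the mixture has $d_s\gtrsim1$ in these rounds. Only rounds after $t_1$ were slowed, so its gap is $\lesssim\tau^2+\tau/\lambda_1\lesssim\tau^2$.

Finally, mix in the original play, slowed by a factor of three and then continued without losses. This covers $s\le3t$, so $\tau t$ is reachable. ∎

### 5.4 Proof of Theorem 1

Let $\mu$ and $c$ be as in Proposition 3, and put $\theta=\mu/4$. Given an event-driven rule, define a responder recursively. Let $A(g_1,\dots,g_n)$ be a player's expected action after she receives the utility functions
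$$a\mapsto\theta\big(b_ja-\tfrac\mu4a^2\big),\qquad b_j=g_j+\tfrac\mu2A(g_1,\dots,g_{j-1}),\qquad j=1,\dots,n.\tag{18}$$
Take the play given by Proposition 3. For large $T$ its gap is at most $T^\alpha$. Call its outcomes $\omega$ *types*, and let $\pi_\omega>0$ be their probabilities.

Attach the value $b=F(x)+\frac\mu2x$ to each of the points $x_1,\dots,x_T,x^*$. Any two distinct points satisfy
$$\langle\Delta b,\Delta x\rangle_{L^2}+\tfrac\mu2\|\Delta b\|_{L^2}^2\le-\big(\tfrac\mu2-\tfrac{\mu^3}4\big)\|\Delta x\|_{L^2}^2<0 .$$
These finitely many strict inequalities survive small perturbations. We may therefore take the $\pi_\omega$ rational, and define $b$ to be constant on a small ball around each point.

The map $x\mapsto x+\mu b(x)$ is then nonexpansive on the union of the balls. By Kirszbraun's theorem, $b$ extends to all of $L^2$ with $\langle\Delta b,\Delta x\rangle_{L^2}\le-\frac\mu2\|\Delta b\|_{L^2}^2$. In particular, $b$ is $2/\mu$-Lipschitz.

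Take $N\pi_\omega$ players of type $\omega$, each with the reception pattern of that type. Let $\bar a\in L^2$ be the vector of the types' mean actions. For a player $i$ of type $\omega$, define
$$u_i(a)=\theta\int_0^{a_i}\Big[b_\omega\big(\overline{(r,a_{-i})}\big)-\tfrac\mu2r\Big]dr .$$
The pseudo-gradient has coordinates $\theta\big(b_\omega(\bar a)-\frac\mu2a_i\big)$. Its Lipschitz constant is at most $\theta(2/\mu+\mu/2)\le1$. Moreover,
$$\tfrac1N\sum_i\Delta b_{\omega(i)}\,\Delta a_i=\langle\Delta b,\Delta\bar a\rangle_{L^2}\le0 .$$
So the game belongs to $\mathcal G(\mu^2/8)$. Its equilibrium is $a_i^*=x^*_{\omega(i)}$.

Consider fictitious players with the same seeds, who receive exactly the functions (18) along their type's run. They are independent, and their expected actions are given by $x_s$. For large $N$, with probability at least $1/2$, their type means stay within half the balls' radius of $x_s$ for all $s\le T$.

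A unilateral deviation changes $\bar a$ by $\mathcal O(1/N)$. On this event, induction on $s$ shows that the real players receive exactly the same utility functions and play the same actions. If the radius and the perturbation of the weights are small enough, then on this event
$$\tfrac1N\|a_T-a^*\|^2\ge\|\bar a_T-x^*\|_{L^2}^2\ge c^2/4 .$$
Thus $\mathrm{Err}(T)\ge c^2/8$. Since $\mu$ and $c$ are moderate, the theorem follows. ∎

### 5.5 Proofs of Corollary 1 and Proposition 1

For the corollary, take $\alpha=\min\{1/2,\,r/(2c_2)\}$, $B=\lceil T^\alpha\rceil$ and $\beta=(\log T)^{-p}$. The supposed guarantee is then at most $T^{-r/2+o(1)}$, which contradicts Theorem 1. ∎

For the proposition, the map $\mathcal R(a)=\Pi(a+\beta g(a))$ satisfies
$$\|\mathcal R(a)-a^*\|^2\le(1-\beta^2)\|a-a^*\|^2 .$$
In (i), all players hold their actions for $B$ rounds and then apply $\mathcal R$ together. In (ii), each player applies her coordinate of $\mathcal R$ at each reception. Then $Y_t=\sum_i(a_{i,t}-a_i^*)^2/p_i$ satisfies
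$$\mathbb E[Y_{t+1}\mid a_t]=Y_t+\|\mathcal R(a_t)-a^*\|^2-\|a_t-a^*\|^2\le(1-\beta^2/B)\,Y_t ,$$
and $Y_1\le4NB$. ∎

## 6. Conclusion

This paper studied event-driven learning in strongly monotone games whose feedback is lost in bursts. We proved that no such rule has a convergence time polynomial in the burst length, the condition number and the inverse accuracy, uniformly in the number of players. Memory, randomization and signaling through actions do not remove this obstruction. For large systems such as fog networks, a guarantee of this kind therefore needs a further assumption, such as a shared clock, stationary losses, or more structure in the game. We have not determined the smallest population for which the lower bound holds, or whether the logarithms in Theorem 1 can be replaced by constants.
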